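# A short proof of convergence of the semi-exact primal-dual method for steady viscoplastic flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-exact method of Bouchut and Maltese is an iteration for viscoplastic problems whose main parameter may change at every step. We give a short proof of its stability and convergence theorem under the original assumptions: a convex potential, coercivity coming from the viscosity or from the zero order term, existence of a solution, and the original conditions on the parameters. We write the stress update with the new iterate on one side and the old iterate on the other, and square the two sides separately. This shows that a single norm is nonincreasing, that of the error in the data of the linear problem solved at each step. The proof covers the P1/P0 scheme and its Hilbert space version, in which the linear operator is bounded below. Under the same assumptions we also show that the whole sequence of stresses converges, weakly in the Hilbert case.

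**2020 Mathematics Subject Classification.** 65K15, 76A05, 47H05.

**Keywords.** Viscoplastic materials, semi-exact method, primal-dual algorithm, variable parameter, Fejér monotonicity.

## 1. Introduction

In a simple model of viscoplastic flow, the velocity $u$ and the stress $\sigma$ satisfy

$$\alpha u-\operatorname{div}\sigma=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{1.1}$$

$$\sigma\in\partial F(Du)\quad\text{in }\Omega. \tag{1.2}$$

Here $\Omega\subset\mathbb R^N$ is open and bounded, $f\in L^2(\Omega)$, $\alpha\ge0$, and $Du$ is the symmetric part of $\nabla u$. The potential $F$ is proper, convex and lower semi-continuous on the space $\mathcal S_N$ of symmetric matrices. A steady flow has $\alpha=0$, and an implicit time step gives $\alpha>0$. For a yield stress material $\partial F$ is multivalued at the origin, so the stress need not be unique even when the velocity is.

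Duality methods treat (1.2) without regularizing $F$, see the review [11]. Two standard ones are the augmented Lagrangian method [10] and the dual FISTA method [12]. Bouchut and Maltese [2] recently proposed the semi-exact method, in which each computed iterate satisfies the momentum equation exactly and a parameter $r_k$ may be adapted along the iterations. Their main result is [2, Theorem 2.6], with an abstract version [2, Theorem A.1]. It assumes coercivity, existence of a solution, and bounds on the size and growth of $r_k$. It states that the velocities converge, that the stresses are bounded, and that the cluster points are solutions if $\liminf r_k>0$.

Their proof, the only one known to us, substitutes the stress update into a monotonicity inequality. This produces a quadratic form in four vectors, which is then decomposed into squares so as to exhibit a decreasing energy. Variable parameters are also used in the accelerated algorithms of Chambolle and Pock [3] and of Davis and Yin [5], see also [4], where they follow prescribed recursions. The algorithm of [5] is the closest to the semi-exact method, as we explain in Appendix B. The results of [1, 8] on variable step sizes concern sequences that converge to a positive limit. In [2] the parameter may oscillate or tend to infinity.

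In this paper we prove both theorems of [2], with their assumptions unchanged, without forming this quadratic form. We keep the update as an equality between a vector $z_k$ computed from the old iterate and the same vector computed from the new one. The constitutive law bounds the norm of the first expression from above, and the momentum equation bounds the norm of the second from below. Each bound is the expansion of one square. The growth condition on $r_k$ is exactly what allows them to be chained into $\|z_{k+1}\|\le\|z_k\|$.

Several ingredients are borrowed. The two monotonicity inequalities and the error variables $w_k$, $s_k$ are those of [2]. Squaring a multiplier update is the classical way to study Uzawa's algorithm [6, Chapter VII]. For a constant parameter and $\overline\eta=0$, the vector $z_k$ corresponds to the error in the Douglas–Rachford variable, whose decrease goes back to Lions and Mercier [7].

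The proof is in Section 2.2. In Section 2.3 we add, under the same assumptions, that $\liminf r_k>0$ always holds and that the stresses have only one cluster point. Hilbert spaces are treated in Appendix A.

## 2. The semi-exact iteration and its convergence

We assume throughout that

$$\gamma\mapsto F(\gamma)-\eta_c\frac{|\gamma|^2}{2}\quad\text{is convex, for some }\eta_c\ge0, \tag{2.1}$$

$$\eta_c>0\quad\text{or}\quad\alpha>0. \tag{2.2}$$

The convergence proof uses two basic facts of convex analysis. First, the subdifferential of the function in (2.1) is monotone:

$$\big(\sigma-\sigma'-\eta_c(\gamma-\gamma')\big):(\gamma-\gamma')\ge0\qquad\text{if }\sigma\in\partial F(\gamma),\ \sigma'\in\partial F(\gamma'). \tag{2.3}$$

Second, the graph of $\partial F$ is closed. Indeed, lower semi-continuity allows one to pass to the limit in the inequality that defines a subgradient.

### 2.1. P1/P0 finite element approximation

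Fix a conforming simplicial mesh of $\Omega$. Let $V_h$ be the space of continuous piecewise affine vector fields that vanish on $\partial\Omega$, and $M_h$ the space of piecewise constant fields with values in $\mathcal S_N$. Then $D$ maps $V_h$ into $M_h$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. By Korn's inequality and finite dimension, there are positive constants such that

$$\lambda_{min}\|v\|^2\le\|Dv\|^2\le\lambda_{max}\|v\|^2,\qquad\forall\,v\in V_h. \tag{2.4}$$

A discrete solution is a pair $(\widehat u,\widehat\sigma)\in V_h\times M_h$ such that

$$\alpha\langle\widehat u,v\rangle+\langle\widehat\sigma,Dv\rangle=\langle f,v\rangle,\qquad\forall\,v\in V_h, \tag{2.5}$$

$$\widehat\sigma\in\partial F(D\widehat u)\quad\text{on each simplex}. \tag{2.6}$$

The iteration [2, (2.27), (2.28)] starts from any $(u_0,\sigma_0)\in V_h\times M_h$ and has parameters

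$$\overline\eta\ge0,\qquad r_k>0,\qquad r_k\ge\overline\eta. \tag{2.7}$$

Given $(u_k,\sigma_k)$, one first computes $\gamma_k\in M_h$ from

$$\sigma_k+(r_k-\eta_c)(Du_k-\gamma_k)\in\partial F(\gamma_k)\quad\text{on each simplex}. \tag{2.8}$$

This inclusion has a unique solution because $F+(r_k-\eta_c)|\cdot|^2/2$ is strongly convex. In the notation of [2], $\gamma_k=S_{r_k-\eta_c}(\sigma_k+(r_k-\eta_c)Du_k)$. Then $(u_{k+1},\sigma_{k+1})\in V_h\times M_h$ is defined by

$$\alpha\langle u_{k+1},v\rangle+\langle\sigma_{k+1},Dv\rangle=\langle f,v\rangle,\qquad\forall\,v\in V_h, \tag{2.9}$$

$$\sigma_{k+1}-\sigma_k+(\overline\eta-\eta_c)(Du_{k+1}-Du_k)=r_k(Du_{k+1}-\gamma_k). \tag{2.10}$$

Equation (2.10) is a linear viscous law with a known prestress $\zeta_k$,

$$\sigma_{k+1}=(r_k-\overline\eta+\eta_c)Du_{k+1}+\zeta_k,\qquad\zeta_k=\sigma_k+(\overline\eta-\eta_c)Du_k-r_k\gamma_k. \tag{2.11}$$

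Thus (2.9) is a linear problem for $u_{k+1}$. It is coercive by (2.2), (2.4) and (2.7), so the iteration is well defined.

### 2.2. Stability and convergence

To state the conditions on the parameters we set

$$\mu=\eta_c+\frac{\alpha}{\lambda_{max}},\qquad\rho_k=r_k-\overline\eta,\qquad c_k=r_k^2-2r_k(\overline\eta-\mu),\qquad b_k=c_k-\rho_{k+1}^2. \tag{2.12}$$

**Theorem 2.1** (Stability and convergence, [2, Theorem 2.6])**.** *Assume (2.1), (2.2), and let $(\widehat u,\widehat\sigma)$ be a solution to (2.5), (2.6). Suppose that the parameters satisfy (2.7), that for all $k\ge0$*

$$r_k\ge\frac{\overline\eta^2}{2\mu},\qquad r_{k+1}\le\overline\eta+\sqrt{c_k}, \tag{2.13}$$

*and that*

$$r_k\to\infty\qquad\text{or}\qquad\liminf_{k\to\infty}b_k>0. \tag{2.14}$$

*Then the iterates (2.8)–(2.10) satisfy $u_k\to\widehat u$, and $\sigma_k$ is bounded in $L^2$. If in addition $\liminf r_k>0$, then $(\widehat u,\overline\sigma)$ solves (2.5), (2.6) for every limit $\overline\sigma$ of a subsequence of $(\sigma_k)$.*

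**Remark 2.2.** The first inequality in (2.13) gives $c_k=\rho_k^2+2\mu r_k-\overline\eta^2\ge0$. Since $\rho_{k+1}\ge0$, the second one then means $b_k\ge0$. We use (2.13) only through these two signs.

**Proof of Theorem 2.1.** Consider the errors

$$w_k=Du_k-D\widehat u,\qquad s_k=\sigma_k-\widehat\sigma+(\overline\eta-\eta_c)w_k,\qquad x_k=r_k(\gamma_k-D\widehat u).$$

The update (2.10) reads $s_{k+1}-s_k=r_kw_{k+1}-x_k$. Hence we have two expressions for one vector,

$$z_k:=s_{k+1}-r_kw_{k+1}=s_k-x_k. \tag{2.15}$$

*The momentum equation bounds $z_k$ from below.* Subtract (2.5) from (2.9) and take $v=u_{k+1}-\widehat u$. We get $\langle\sigma_{k+1}-\widehat\sigma,w_{k+1}\rangle=-\alpha\|u_{k+1}-\widehat u\|^2$, so that by (2.4)

$$\langle s_{k+1},w_{k+1}\rangle\le(\overline\eta-\mu)\|w_{k+1}\|^2. \tag{2.16}$$

Expanding the square of $s_{k+1}-r_kw_{k+1}$ therefore gives

$$\|z_k\|^2\ge\|s_{k+1}\|^2+c_k\|w_{k+1}\|^2. \tag{2.17}$$

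*The constitutive law bounds $z_k$ from above.* Apply (2.3) to the inclusions (2.8) and (2.6). The first factor is $\sigma_k-\widehat\sigma+(r_k-\eta_c)w_k-x_k$ and the second is $x_k/r_k$. After integration, $\langle s_k+\rho_kw_k-x_k,\,x_k\rangle\ge0$. Expanding the square of $s_k-x_k$ therefore gives

$$\|z_k\|^2\le\|s_k\|^2+2\rho_k\langle w_k,x_k\rangle-\|x_k\|^2=\|s_k\|^2+\rho_k^2\|w_k\|^2-\|x_k-\rho_kw_k\|^2. \tag{2.18}$$

*Convergence.* Subtracting (2.17) from (2.18) written at index $k+1$, we obtain

$$\|z_{k+1}\|^2+b_k\|w_{k+1}\|^2+\|x_{k+1}-\rho_{k+1}w_{k+1}\|^2\le\|z_k\|^2. \tag{2.19}$$

As $b_k\ge0$, the norm $\|z_k\|$ is nonincreasing and thus converges. It follows that $b_k\|w_{k+1}\|^2\to0$ and $x_k-\rho_kw_k\to0$. By (2.17), both $\|s_{k+1}\|^2$ and $c_k\|w_{k+1}\|^2$ are at most $\|z_0\|^2$. Now (2.14) gives $c_k\to\infty$ or $\liminf b_k>0$, and in either case $w_k\to0$. Hence $\sigma_k$ is bounded, and $u_k\to\widehat u$ by (2.4).

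Finally we have

$$r_k(\gamma_k-Du_k)=(x_k-\rho_kw_k)-\overline\eta\,w_k\to0.$$

If $\liminf r_k>0$, then $\gamma_k-Du_k\to0$ as well. Thus $\gamma_k\to D\widehat u$, and the left-hand side of (2.8) differs from $\sigma_k$ by a term that tends to $0$. Along a subsequence such that $\sigma_k\to\overline\sigma$, the closedness of the graph of $\partial F$ gives $\overline\sigma\in\partial F(D\widehat u)$ on each simplex. The linear equation (2.9) also passes to the limit, so $(\widehat u,\overline\sigma)$ is a solution. ∎

**Remark 2.3.** The vector $z_k$ is the error in the prestress (2.11). Indeed $z_k=\zeta_k-\widehat\zeta_k$, where $\widehat\zeta_k=\widehat\sigma-(r_k-\overline\eta+\eta_c)D\widehat u$ is a prestress for which the linear step would return $(\widehat u,\widehat\sigma)$.

**Remark 2.4.** Eliminating $\|z_k\|^2$ between (2.17) and (2.18) gives the energy inequality [2, (2.46)], so the estimate of [2] is recovered in full. Our derivation is shorter because no scalar product between an old and a new iterate ever occurs. It needs neither the resolvent estimate [2, Lemma 2.8] nor the decomposition [2, (A.17)–(A.22)], and no energy has to be found beforehand.

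### 2.3. Convergence of the whole stress sequence

The same two bounds give slightly more than is stated in [2]. The uniqueness argument below is Opial's [9].

**Proposition 2.5** (Convergence of the stress)**.** *Assume (2.1), (2.2), (2.7), (2.13), (2.14), and let $(\widehat u,\widehat\sigma)$ be a solution to (2.5), (2.6). Then $\liminf r_k>0$, and $\sigma_k$ converges to some $\overline\sigma\in M_h$ such that $(\widehat u,\overline\sigma)$ solves (2.5), (2.6).*

**Proof.** We have $b_k\le c_k\le r_k^2+2\mu r_k$. Therefore (2.14) prevents any subsequence of $(r_k)$ from tending to $0$.

By (2.17), (2.18) and $b_{k-1}\ge0$, for $k\ge1$

$$\|z_k\|^2\le\|s_k\|^2+\rho_k^2\|w_k\|^2\le\|z_{k-1}\|^2,$$

so the middle term converges. Let $\overline\sigma$ and $\overline\sigma'$ be two cluster points of $(\sigma_k)$. By Theorem 2.1 each of them can play the role of $\widehat\sigma$, with the same $w_k$. Subtracting the two resulting middle terms, we see that $\langle\sigma_k+(\overline\eta-\eta_c)w_k,\overline\sigma-\overline\sigma'\rangle$ converges. Since $w_k\to0$, its limit equals both $\langle\overline\sigma,\overline\sigma-\overline\sigma'\rangle$ and $\langle\overline\sigma',\overline\sigma-\overline\sigma'\rangle$. Hence $\overline\sigma=\overline\sigma'$. The bounded sequence $(\sigma_k)$ has only one cluster point, so it converges. ∎

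## 3. Conclusion

Under the assumptions of [2], the convergence of the semi-exact method comes from one property: the error in the prestress of the linear step does not increase. The momentum equation and the constitutive law each give one bound on this error, and the growth condition on $r_k$ compares the two. The stress then converges too, although the problem may admit several stresses.

As in [2], the argument gives no rate for a general admissible sequence $r_k$. It does not cover the Newton-like corrections of [2, Section 3].

## Appendix A. The semi-exact method in Hilbert spaces

Let $V$, $M$ be real Hilbert spaces. Let $G:V\to M$ be a bounded linear operator such that $\|Gu\|\ge c\|u\|$ for some $c>0$. Let $g$ and $h$ be proper, convex and lower semi-continuous on $V$ and $M$ respectively. We assume that there are $\eta_c,\beta\ge0$ such that

$$h-\frac{\eta_c}{2}\|\cdot\|^2\ \text{ and }\ g-\frac\beta2\|G\cdot\|^2\ \text{ are convex},\qquad\eta_c+\beta>0. \tag{A.1}$$

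The problem is to find $(u,\sigma)\in V\times M$ such that

$$-G^*\sigma\in\partial g(u),\qquad\sigma\in\partial h(Gu). \tag{A.2}$$

Starting from any $(u_0,\sigma_0)$, with parameters satisfying (2.7), the iteration of [2, Appendix A] is

$$\begin{cases}
\sigma_k+(r_k-\eta_c)(Gu_k-\gamma_k)\in\partial h(\gamma_k),\\[2pt]
-G^*\sigma_{k+1}\in\partial g(u_{k+1}),\\[2pt]
\sigma_{k+1}-\sigma_k+(\overline\eta-\eta_c)(Gu_{k+1}-Gu_k)=r_k(Gu_{k+1}-\gamma_k).
\end{cases}\tag{A.3}$$

It is well defined because $h+(r_k-\eta_c)\|\cdot\|^2/2$ and $g+(r_k-\overline\eta+\eta_c)\|G\cdot\|^2/2$ are strongly convex. We keep the notation (2.12), now with $\mu=\eta_c+\beta$.

**Theorem A.1** (Stability and convergence in Hilbert spaces)**.** *In the above setting, let $(\widehat u,\widehat\sigma)$ be a solution to (A.2), and assume (2.7), (2.13), (2.14). Then the iterates (A.3) satisfy the following.*

*(i) $u_k\to\widehat u$ in $V$, and $\sigma_k$ is bounded in $M$. If $\liminf r_k>0$, then $(\widehat u,\overline\sigma)$ solves (A.2) for every weak limit $\overline\sigma$ of a subsequence of $(\sigma_k)$.*

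*(ii) One always has $\liminf r_k>0$, and the whole sequence $(\sigma_k)$ converges weakly.*

Part (i) is [2, Theorem A.1].

**Proof.** Define $w_k$, $s_k$, $x_k$, $z_k$ as before, with $G$ in place of $D$. The last line of (A.3) is (2.15). The monotonicity of $\partial g-\beta G^*G$ gives

$$-\langle\sigma_{k+1}-\widehat\sigma,w_{k+1}\rangle\ge\beta\|w_{k+1}\|^2,$$

which is (2.16), whence (2.17). The monotonicity of $\partial h-\eta_c\,\mathrm{Id}$ gives $\langle s_k+\rho_kw_k-x_k,x_k\rangle\ge0$, whence (2.18) and (2.19).

As in the proof of Theorem 2.1, it follows that $\sigma_k$ is bounded, and that $w_k$ and $r_k(\gamma_k-Gu_k)$ tend to $0$ in norm. Since $G$ is bounded below, $u_k\to\widehat u$. If $\liminf r_k>0$, we also get $\gamma_k\to G\widehat u$ and $(r_k-\eta_c)(Gu_k-\gamma_k)\to0$ in norm.

Let $\varphi$ be either $g$ or $h$. If $p_n\in\partial\varphi(y_n)$, $y_n\to y$ in norm and $p_n\rightharpoonup p$, then $p\in\partial\varphi(y)$. This follows by passing to the limit in $\varphi(y')\ge\varphi(y_n)+\langle p_n,y'-y_n\rangle$, using lower semi-continuity. Apply this to the first two lines of (A.3) along a subsequence such that $\sigma_k\rightharpoonup\overline\sigma$. We obtain $\overline\sigma\in\partial h(G\widehat u)$ and $-G^*\overline\sigma\in\partial g(\widehat u)$, which proves (i).

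For (ii), the proof of Proposition 2.5 applies word for word to weak cluster points. A bounded sequence in a Hilbert space with only one weak cluster point converges weakly. ∎

## Appendix B. Connection to the Davis–Yin algorithm

This appendix is not used in the proofs. Take $V=M$, $G=\mathrm{Id}$ and $\overline\eta\le\eta_c+\beta$. The three operators

$$A=\partial h-\eta_c\,\mathrm{Id},\qquad B=\partial g+(\eta_c-\overline\eta)\,\mathrm{Id},\qquad C=\overline\eta\,\mathrm{Id}$$

are then monotone, and their sum is $\partial g+\partial h$. With $t_k=1/r_k$ and $y_k=-\sigma_k-(\overline\eta-\eta_c)u_k$, the iteration (A.3) becomes

$$\gamma_k=(\mathrm{Id}+t_kA)^{-1}(u_k-t_ky_k-t_kCu_k),$$

$$u_{k+1}=(\mathrm{Id}+t_kB)^{-1}(\gamma_k+t_ky_k),\qquad y_{k+1}=y_k+\frac{\gamma_k-u_{k+1}}{t_k}.$$

Up to initialization, this is the variable step algorithm of Davis and Yin [5, Algorithm 2]. The vector $-t_kz_k$ is the error in the argument $\gamma_k+t_ky_k$ of the second resolvent. For $\overline\eta=0$ and constant $r_k$ the iteration reduces to the Douglas–Rachford method [7].

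Theorem 1.2 of [5] bounds the squared primal error by $O(1/k^2)$ for two specific recursions on $t_k$, and makes no statement on the limit of the dual variable. Theorem A.1 allows every sequence satisfying (2.7), (2.13), (2.14). It also allows a general operator $G$ that is bounded below, and values $\overline\eta>\eta_c+\beta$, for which $B$ need not be monotone.
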